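\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathbb I}
\newcommand{\bu}{\mathbf u}
\newcommand{\ratio}{\operatorname{ratio}}
\newcommand{\Wel}{\operatorname{Wel}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Jmed}{J^{\mathrm{med}}}
\spnewtheorem{assumption}{Assumption}{\bf}{\it}
\begin{document}

\title{Relative Social Welfare of Truthful Cardinal Voting Schemes That May Elect Nobody}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truthful Cardinal Voting Schemes That May Elect Nobody}
\institute{}
\maketitle

\begin{abstract}
Lee gave a truthful voting scheme for $m$ candidates that obtains an $\Omega(m^{-2/3})$ fraction of the social welfare of range voting, which is optimal among truthful ordinal schemes. We show that the exponent can be improved if the scheme may declare the election void, an outcome worth zero to every voter. With this option, a truthful scheme based on the median voter of a random Gaussian projection has ratio $\Omega(m^{-3/5}\log^{-4/5}m)$. It still beats $m^{-2/3}$ polynomially when the probability of a void election is at most $m^{-1/20}$. Truthful ordinal schemes, and mixtures of unilateral and duple schemes, remain at $O(m^{-2/3})$ even with the option. The exponent $3/5$ is optimal in a larger class, which consists of sums of truthful one-voter terms and monotone yes/no votes. For arbitrary truthful schemes we prove the weaker bound $O(m^{-1/3})$. The upper bounds assume at least $m$ voters.
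\end{abstract}

\section{Introduction}
\label{intro}

A cardinal voting scheme receives from each of $n$ voters a score for each of $m$ candidates, and uses the scores to draw a winner. Range voting elects the candidate with the largest total score. It maximizes social welfare when the scores are honest, but it rewards exaggeration. The relative social welfare, or ratio, of a truthful scheme is the fraction of this optimal welfare that it guarantees in expectation.

Filos-Ratsikas and Miltersen \cite{FM} studied the ratio for scores normalized to have minimum $0$ and maximum $1$. They found a truthful scheme of ratio $\Omega(m^{-3/4})$. They also proved an upper bound of $O(m^{-2/3})$ for truthful schemes that are ordinal or that consult only one random voter, and asked whether other cardinal schemes can pass it. Lee \cite{Lee} raised the guarantee to $\Omega(m^{-2/3})$ with an ordinal scheme, and so matched that bound.

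The normalization puts the zero of each voter at his worst candidate. In this paper we ask what happens when the scheme itself can produce an outcome of value zero.

\begin{assumption}[Void Assumption]
\label{ass}
Each voter has a value in $[0,1]$ for each candidate, and his largest value is $1$. The scheme may declare the election void, and every voter has value $0$ for that outcome.
\end{assumption}

Equivalently, we take Lee's model and add one candidate who is known to get score $0$ from everybody. If the lottery is read as the division of a budget among $m$ projects, the assumption says that part of the budget may be left unspent.

The option looks useless, since all voters like any candidate at least as much as a void election. Indeed the bound $O(m^{-2/3})$ survives for truthful ordinal schemes and for mixtures of unilateral and duple schemes (Section~\ref{preNeg}). Nevertheless, in Section~\ref{good} we give, for every $n$ and every $0<\delta\le 1/2$, a truthful scheme that is void with probability at most $\delta$ and has ratio
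$$
\Omega\big((\delta/\log m)^{4/5}\,m^{-3/5}\big).
$$
Thus, under Assumption~\ref{ass}, truthful cardinal schemes are better than truthful ordinal schemes by a polynomial factor. The scheme is simple. It places the voters on a line by a random projection and picks a voter near the median. Depending on the position of that voter, it either voids the election or draws a winner in proportion to his scores. This is mixed with a uniformly random winner.

In Section~\ref{neg} we bound how much further one can go when $n\ge m$. Our scheme is a sum of yes/no votes on small changes to the lottery. We show that every such sum, even with arbitrary truthful one-voter terms added, has ratio $O(m^{-3/5}\log m)$. We also show that every truthful scheme has ratio $O(m^{-1/3})$. We do not prove that $3/5$ is the optimal exponent among all truthful schemes, and we claim no improvement of Lee's guarantee when the void outcome is unavailable.

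Several earlier ideas are close to ours. Cole, Gkatzelis and Goel \cite{CGG} discard resources to obtain truthfulness in the division of private goods. Fotakis, Tzamos and Zampetakis \cite{FTZ} use an outcome of value zero in voting, together with verification of ballots. Without verification or normalization, they show that the best ratio is $1/m$. Barber\`a, Bogomolnaia and van der Stel \cite{BBS} build truthful schemes as mixtures of one-voter choices and votes between two lotteries. Our sums differ in that the separate terms need not be lotteries. Farace \cite{Far} shows that a similar relaxation of Gibbard's mixtures \cite{Gib} is needed on some restricted ordinal domains. With one voter, our median scheme selects his best point in a ball, in the spirit of the hyperspherical mechanisms of Bhaskar and Ghosh \cite{BG}. Medians of random projections appear in \cite{DK}, and we use the random hyperplane identity familiar from \cite{GW}. As for unrestricted truthful schemes that always elect a candidate, \cite{FM} proves an upper bound of $0.94$, and \cite{BG} proves $O(m^{-1/2})$ under the different normalization in which each voter's scores sum to one.

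\section{Preliminaries and Notation}
\label{pre}

\subsection{Voting Systems}

The voters are $N=\{1,\dots,n\}$ and the candidates are $M=\{1,\dots,m\}$, with $m\ge2$. We treat functions on $M$ as vectors. We write $e_j$ for the unit vectors, $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\I\{\cdot\}$ for an indicator. Also $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Inequalities between vectors hold coordinatewise, and all implicit constants are absolute. Let
$$
V_0=\{u\in[0,1]^m:\max_j u(j)=1\},\qquad
\Delta_0=\{x\in\mathbb R^m: x\ge0,\ \one\cdot x\le1\}.
$$
The set $V_0$ contains all the preference functions of \cite{Lee}, including those with ties. A voting scheme is a map $J:V_0^n\to\Delta_0$. On the profile $\bu=(u_1,\dots,u_n)$ it elects $j$ with probability $J_j(\bu)$, and it is void with the remaining probability.

A \emph{ballot} is any nonzero vector $u\ge0$. It stands for the preference $u/\max_j u(j)$, and we apply schemes to ballots with this understanding.

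\subsection{Classification of Voting Schemes}
\label{preCla}

A scheme is \emph{truthful} if $u_i\cdot J(\bu)\ge u_i\cdot J(u_i',u_{-i})$ for all $\bu$, $i$ and $u_i'$. It is \emph{ordinal} if it depends only on the voters' rankings of $M$, and \emph{unilateral} if it depends only on the ballot of one fixed voter. Following \cite{BBS}, it is \emph{duple} if all its values lie on the segment between two fixed points of $\Delta_0$. Mixtures may be finite or integrals, with measurable components.

A \emph{referendum} is a pair $(w,f)$, where $w\in\mathbb R^m\setminus\{0\}$ and $f:2^N\to\{0,1\}$ is nondecreasing and not constant. It proposes to add $w$ to the lottery. Voter $i$ votes yes if $w\cdot u_i>0$, and $f$ decides whether the proposal passes.

\begin{definition}
\label{def}
A truthful scheme $J$ is a \emph{referendum scheme} if
\begin{equation}
\label{eqRef}
J(\bu)=\sum_{i=1}^n G_i(u_i)+\int w\,f(\{i:w\cdot u_i>0\})\,d\nu(w,f)
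\end{equation}
whenever all ballots are \emph{regular}, that is, lie outside some fixed Lebesgue null set. Here $\nu$ is a nonnegative measure on referendums with $\int\|w\|\,d\nu<\infty$. Each $G_i$ is a measurable map into $\mathbb R^m$ with $u\cdot G_i(u)\ge u\cdot G_i(u')$ for regular $u,u'$.
\end{definition}

Only the whole sum in (\ref{eqRef}) has to lie in $\Delta_0$. Mixtures of truthful unilateral and truthful duple schemes have this form. Indeed, when nobody is indifferent between its endpoints, a truthful duple scheme is a monotone function of the set of voters who prefer one endpoint. The proof of Proposition~\ref{old} shows that truthful ordinal schemes have this form too.

\subsection{Some Mechanisms}
\label{preMec}

Let $H=\{\xi\in\mathbb R^m:\one\cdot\xi=0\}$ and $p_i=u_i/\|u_i\|_1$. For $q\in N$, the scheme $J^{(q)}$ works as follows.
\begin{enumerate}
\item Draw a standard Gaussian vector $\xi$ in $H$, by drawing $m$ independent standard normal numbers and subtracting their mean.
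\item Give voter $i$ the position $x_i=\sqrt m\,p_i\cdot\xi$. Sort the voters by decreasing position, breaking ties by name, and let $I$ be the voter in place $q$.
\item With probability $\exp(-x_I^2/2)$, elect a candidate drawn from $p_I$. Otherwise declare the election void.
\end{enumerate}
We choose $q$ near the middle, with harmonic weights. Put
$$
s=\max\{1,n/\sqrt m\},\qquad
\lambda_q=\frac1{\max\{s,|2q-n-1|\}},\qquad
L=\sum_{q=1}^n\lambda_q .
$$
The numbers $2q-n-1$ are spaced $2$ apart. Those in $[-s,s]$ contribute at most $(s+1)/s\le2$ to $L$, and those on each side contribute at most $1+\frac12\ln(n/s)$. Hence $L\le4+\frac12\ln m$. For $0<\delta\le1/2$ define
$$
\Jmed=\frac1L\sum_{q=1}^n\lambda_qJ^{(q)},\qquad
J^\delta=(1-\delta)\frac{\one}{m}+\delta\Jmed .
$$

\subsection{Social Welfare}

Welfare is always computed from normalized preferences. For $\bu\in V_0^n$ let $\Wel(j,\bu)=\sum_iu_i(j)$, and let
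$$
\ratio(J,\bu)=\frac{\sum_jJ_j(\bu)\Wel(j,\bu)}{\max_j\Wel(j,\bu)},\qquad
\ratio(J)=\inf_{\bu\in V_0^n}\ratio(J,\bu).
$$
Our negative results use two standard reductions, adapted from \cite{FM}.

\begin{lemma}
\label{red}
Let $J$ be a truthful scheme for $n$ voters.

(a) Divide the voters into $n'\le n$ blocks whose sizes differ by at most one, and let each block cast a common ballot. The resulting scheme for $n'$ voters is truthful and has ratio at least $\ratio(J)/2$.

(b) The average of $J$ over all renamings of the voters, or of both the voters and the candidates, is truthful and has ratio at least $\ratio(J)$.
\end{lemma}

\begin{proof}
For (a), let the members of a block change from $u$ to $u'$ one at a time. No step increases $u\cdot J$, so the new scheme is truthful. The block sizes lie in $[a,2a]$ for $a=\lfloor n/n'\rfloor$. So copying the ballots multiplies the welfare of each candidate by a factor in $[a,2a]$, which gives the bound on the ratio. For (b), renaming preserves truthfulness and the welfare guarantee, and both are linear inequalities in $J$. \qed
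\end{proof}

\subsection{Negative Result for Ordinal Mechanisms and Mixtures}
\label{preNeg}

We first check that the void outcome does not help the known kinds of schemes. The profile below is essentially that of \cite{FM}. We use Gibbard's theorem \cite{Gib}: a truthful ordinal scheme on strict rankings that always elects a candidate is a mixture of truthful unilateral schemes and truthful schemes that choose between two fixed candidates.

\begin{proposition}
\label{old}
Let $n\ge m$. If a truthful scheme $J:V_0^n\to\Delta_0$ is ordinal, or is a mixture of unilateral and duple schemes, then $\ratio(J)=O(m^{-2/3})$.
\end{proposition}

\begin{proof}
We only use ballots with distinct positive entries. Suppose that $J$ is ordinal. Every strict ranking is represented by ballots arbitrarily close to $\one$, so truthfulness implies that no voter can change $\one\cdot J$. Thus $\one\cdot J$ is constant. If it is zero there is nothing to prove. Otherwise we divide by it and apply Gibbard's theorem. So it suffices to treat mixtures. By Lemma~\ref{red} we may assume that $n=m$ and that each unilateral component consults a uniformly random voter.

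Let $k=\lfloor m^{1/3}\rfloor$ and $g=\lfloor(m-1)/k\rfloor$. Take a candidate $c$ and disjoint sets $B_1,\dots,B_g\subseteq M\setminus\{c\}$ of size $k$. Voter $i\le g$ gives score $1$ to the members of $B_i\cup\{c\}$. Each remaining voter gives score $1$ to one candidate other than $c$, a different one for each voter. All other scores are $0$. Rename the candidates uniformly at random, and add to each score an independent uniform number from $[0,1/m]$.

The welfare of $c$ is between $g/2$ and $g+1$, and every other candidate has welfare at most $3$. Given the ballot of voter $i$ alone, $c$ is uniform among $k+1$ candidates if $i\le g$, and among $m-1$ candidates otherwise. So a unilateral component elects $c$ with probability at most $g/(mk)+1/(m-1)$. A duple component with endpoints $x,y$ elects $c$ with probability at most $\E[x(c)+y(c)]\le2/m$. Both bounds are $O(m^{-2/3})$, as is $1/g$. \qed
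\end{proof}

\section{A Better Truthful Voting Scheme}
\label{good}

In this section we analyze $J^\delta$. Its truthfulness is not apparent from the description, and comes from the following identity. Write $Y_w(\bu)=|\{i:w\cdot u_i>0\}|$.

\begin{lemma}
\label{lemT}
If $w$ is a standard Gaussian vector in $\mathbb R^m$, then for every profile $\bu$,
\begin{equation}
\label{eqG}
J^{(q)}(\bu)=\sqrt{2\pi/m}\;\E\big[w\,\I\{Y_w(\bu)\ge q\}\big].
\end{equation}
Consequently $J^{(q)}$, $\Jmed$ and $J^\delta$ are truthful, and they are referendum schemes.
\end{lemma}

\begin{proof}
Write $w=\xi+t\one/\sqrt m$, where $\xi$ is standard Gaussian in $H$ and $t$ is an independent standard normal number. Then $\sqrt m\,w\cdot p_i=x_i+t$. So $Y_w(\bu)\ge q$ if and only if $t>-h(\xi)$, where $h(\xi)=x_I$ is the $q$th largest position. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Integrating over $t$ gives
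$$
\E\big[w\,\I\{Y_w(\bu)\ge q\}\big]=\E[\xi\,\Phi(h)]+\E[\varphi(h)]\,\one/\sqrt m .
$$
The function $h$ is Lipschitz and piecewise linear. Its gradient in $H$ is $\sqrt m\,(p_I-\one/m)$ almost everywhere, since two voters tie with positive probability only if they have the same vector $p_i$. Gaussian integration by parts gives
$$
\E[\xi\,\Phi(h)]=\E\big[\varphi(h)\sqrt m\,(p_I-\one/m)\big].
$$
The multiples of $\one$ cancel. So the right side of (\ref{eqG}) is $\E[\sqrt{2\pi}\,\varphi(x_I)\,p_I]$, which is $J^{(q)}(\bu)$.

By (\ref{eqG}), the utility of voter $i$ is a positive multiple of $\E[(w\cdot u_i)\,\I\{Y_w\ge q\}]$. For each $w$, his report affects only whether he is counted in $Y_w$. The honest report has him counted exactly when $w\cdot u_i>0$, so it maximizes the integrand for every $w$. Mixtures and the constant term preserve truthfulness and the form (\ref{eqRef}). \qed
\end{proof}

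Next we show that $\Jmed$ dominates a multiple of the average of the ballots scaled to Euclidean length one. Let
$$
\hat u_i=\frac{u_i}{\|u_i\|},\qquad v=\frac1n\sum_{i=1}^n\hat u_i .
$$

\begin{lemma}
\label{lemV}
For every profile $\bu$,
$$
\Jmed(\bu)\ge\frac1{6L\sqrt m}\cdot\frac v{\|v\|}.
$$
\end{lemma}

\begin{proof}
Let $r_i$ be the place of voter $i$ in the sorted order. The position $x_i$ is a centered normal variable of variance $m\|p_i\|^2-1$, so $\E[e^{-x_i^2/2}]=1/(\sqrt m\,\|p_i\|)$. Let $\E_i$ denote expectation under the law of $\xi$ reweighted in proportion to $e^{-x_i^2/2}$. Then
\begin{equation}
\label{eqTilt}
\Jmed(\bu)=\frac1L\sum_{i=1}^n\E\big[e^{-x_i^2/2}\lambda_{r_i}\big]\,p_i
=\frac1{L\sqrt m}\sum_{i=1}^n\E_i[\lambda_{r_i}]\,\hat u_i .
\end{equation}

Fix $i$ and work under the reweighted law. The map $\xi\mapsto w=\xi-x_i\one/\sqrt m$ is a linear bijection from $H$ to the hyperplane orthogonal to $u_i$, and $\|w\|^2=\|\xi\|^2+x_i^2$. Hence $w$ is a standard Gaussian vector in that hyperplane. Moreover $x_l-x_i=\sqrt m\,w\cdot p_l$ for every voter $l$.

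Put $\alpha_l=\hat u_l\cdot\hat u_i\ge0$. Call $l$ \emph{near} if $\alpha_l\ge1/2$, and \emph{far} otherwise. Since $\sum_l\alpha_l=n\,v\cdot\hat u_i\le n\|v\|$, at most $2n\|v\|$ voters are near. For far voters $l,l'$, the correlation of $w\cdot\hat u_l$ and $w\cdot\hat u_{l'}$ is
$$
\rho_{ll'}=\frac{\hat u_l\cdot\hat u_{l'}-\alpha_l\alpha_{l'}}{\sqrt{(1-\alpha_l^2)(1-\alpha_{l'}^2)}}
\le\frac43\,\hat u_l\cdot\hat u_{l'} .
$$
The product of the signs of two centered jointly normal variables with correlation $\rho$ has mean $\frac2\pi\arcsin\rho\le\rho^+$. All the inner products $\hat u_l\cdot\hat u_{l'}$ are nonnegative. Therefore $S=\sum_{l\text{ far}}\sgn(x_l-x_i)$ satisfies
$$
\E_i[S^2]\le\frac43\sum_{l,l'\in N}\hat u_l\cdot\hat u_{l'}=\frac43\,n^2\|v\|^2 .
$$
By Chebyshev's inequality, $|S|\le2n\|v\|$ with probability at least $2/3$.

The number of voters ahead of $i$ minus the number behind him is $2r_i-n-1$, and almost surely no far voter ties with him. So $|2r_i-n-1|\le4n\|v\|$ with probability at least $2/3$. Since the ballots are nonnegative, we also have $n\|v\|\ge1$ and $n\|v\|\ge n\|v\|_1/\sqrt m\ge n/\sqrt m$. Thus $s\le n\|v\|$, and
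$$
\E_i[\lambda_{r_i}]\ge\frac23\cdot\frac1{4n\|v\|}.
$$
Substituting this in (\ref{eqTilt}) proves the lemma. \qed
\end{proof}

\begin{theorem}
\label{main}
Under Assumption~\ref{ass}, for all $n\ge1$, $m\ge2$ and $0<\delta\le1/2$, the scheme $J^\delta$ is truthful, is void with probability at most $\delta$ on every profile, and satisfies
$$
\ratio(J^\delta)\ge\frac15\left(\frac{\delta}{4+\frac12\ln m}\right)^{4/5}m^{-3/5}.
$$
\end{theorem}

\begin{proof}
Only the ratio remains to be proved. Fix $\bu\in V_0^n$ and let $\bar u=\frac1n\sum_iu_i$. Let $j^*$ be a candidate of maximum welfare, and put $W=\bar u(j^*)$ and $\kappa=\|\bar u\|_1/W$. The uniform lottery has ratio $\kappa/m$ on this profile.

Since $\|u_i\|\ge1$ we have $\bar u\ge v$, and so $\bar u\cdot v\ge\|v\|^2$. It follows that
$$
\frac{\bar u\cdot v}{\|v\|}\ge\sqrt{\bar u\cdot v}\ge\sqrt{W\,v(j^*)} .
$$
Since all scores are at most $1$,
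$$
u_i(j^*)=\hat u_i(j^*)^{2/3}\big(u_i(j^*)\|u_i\|^2\big)^{1/3}\le\hat u_i(j^*)^{2/3}\|u_i\|_1^{1/3}.
$$
Averaging over $i$ with H\"older's inequality gives $W\le v(j^*)^{2/3}(\kappa W)^{1/3}$, that is, $v(j^*)\ge W\kappa^{-1/2}$. Hence $\bar u\cdot v/\|v\|\ge W\kappa^{-1/4}$. By Lemma~\ref{lemV} and the inequality $x+y\ge x^{1/5}y^{4/5}$,
$$
\ratio(J^\delta,\bu)\ge\frac{\kappa}{2m}+\frac{\delta\,\kappa^{-1/4}}{6L\sqrt m}
\ge\frac{(\delta/L)^{4/5}}{(2\cdot6^4)^{1/5}}\,m^{-3/5}.
$$
Finally, $2\cdot6^4<5^5$ and $L\le4+\frac12\ln m$. \qed
\end{proof}

With $\delta=1/2$, this exceeds the bound of Proposition~\ref{old} by a factor of order $m^{1/15}\log^{-4/5}m$. With $\delta=m^{-1/20}$, the probability of a void election tends to zero and the ratio is still $\Omega(m^{-0.64}\log^{-4/5}m)$.

\section{Negative Results for Cardinal Mechanisms}
\label{neg}

Throughout this section $m$ is sufficiently large.

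\subsection{Referendum Schemes}

One might hope to improve Theorem~\ref{main} with proposals that are not Gaussian, or with quotas that depend on the proposal. We show that no such choice changes the exponent.

Let $J$ be a referendum scheme with $n\ge m$. Forming blocks and averaging over renamings of the voters both preserve the form (\ref{eqRef}). After averaging, each $f$ becomes a nondecreasing function of the number of yes votes that runs from $0$ to $1$. Such a function is a convex combination of quota rules. So by Lemma~\ref{red} we may assume that $n=m$ and that, for regular ballots,
\begin{equation}
\label{eqNF}
J(\bu)=\frac1n\sum_{i=1}^nG(u_i)+\int w\,\I\{Y_w(\bu)\ge q\}\,d\nu(w,q),
\end{equation}
where $q\in N$ and $u\cdot G(u)\ge u\cdot G(u')$.

The measure $\nu$ is $\sigma$-finite. By Fubini's theorem we can enlarge the null set so that each regular $u$ has $w\cdot u\ne0$ for $\nu$-almost all $w$. Replacing $(w,q)$ by $(-w,n+1-q)$ then changes the integrand only by a constant, whose integral can be moved into $G$. So we may also assume that $\one\cdot w\le0$ always. Define
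$$
a=\sum_jw(j)^+,\qquad b=\sum_jw(j)^-,\qquad D=b-a+\|w\| .
$$
These are functions of $w$, with $b\ge a$ and $b>0$. Call $w$ \emph{lopsided} if $a\le b/2$, and \emph{balanced} otherwise. The first lemma uses the fact that $J$ takes values in $\Delta_0$ to bound $\nu$.

\begin{lemma}
\label{lemB}
For every random profile $\bu$ whose ballots are almost surely regular,
\begin{equation}
\label{eqB1}
\int D\,\Pr[Y_w(\bu)\ge q]\,d\nu=O(1).
\end{equation}
Moreover,
\begin{equation}
\label{eqB2}
\int_{\mathrm{lopsided}}a\,d\nu+\int_{\mathrm{balanced}}D\,d\nu=O(\log m).
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in[0,1]^m$ be regular. Since $z\cdot(G(z)-G(u_i))\ge0$, formula (\ref{eqNF}) gives
\begin{align*}
1&\ge z\cdot J(z,\dots,z)-z\cdot J(\bu)\\
&\ge\int(w\cdot z)\big(\I\{w\cdot z>0\}-\I\{Y_w(\bu)\ge q\}\big)\,d\nu\\
&\ge\int(w\cdot z)^-\,\I\{Y_w(\bu)\ge q\}\,d\nu .
\end{align*}
Take $z$ uniform in $[0,1]^m$ and independent of $\bu$. Then $w\cdot z=X-(b-a)/2$, where $X=\sum_jw(j)(z(j)-\frac12)$ is symmetric. By Jensen's inequality, $\E[(w\cdot z)^-]\ge(b-a)/2$. By Khintchine's inequality, $\E[(w\cdot z)^-]\ge\frac12\E|X|=\Omega(\|w\|)$. So $\E[(w\cdot z)^-]=\Omega(D)$, and (\ref{eqB1}) follows.

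Now let all voters cast the same ballot $u$, whose entries are independent with $\Pr[u(j)>x]=1/x$ for $x\ge1$. Put $\ell=1+\ln(4m)$ and $T=4\ell b$. Some entry exceeds $4m$ with probability at most $1/4$, and $\E[\min\{u(j),4m\}]=\ell$. So by Markov's inequality, $\sum_jw(j)^-u(j)\le T$ with probability at least $1/2$. Independently of this event, some $j$ has $w(j)^+u(j)>T$ with probability
$$
1-\prod_j\big(1-w(j)^+/T\big)\ge1-e^{-a/T}\ge\frac a{2T}.
$$
Hence $\Pr[w\cdot u>0]\ge a/(16\ell b)$, and (\ref{eqB1}) gives $\int(Da/b)\,d\nu=O(\log m)$. The integrand is at least $a/2$ for lopsided $w$, since then $D\ge b/2$. It is at least $D/2$ for balanced $w$. \qed
\end{proof}

We now construct the hard profile. A \emph{$t$-ballot} is a random ballot
$$
\zeta+e_{j_1}+\dots+e_{j_t},
$$
where $\zeta$ is uniform in $[0,1/m]^m$, the \emph{draws} $j_1,\dots,j_t$ are uniform in $M$, and all of these are independent. Such a ballot is almost surely regular. Let $k=\lceil m^{2/5}\rceil$ and $g=\lfloor m/k\rfloor$, and choose $R$ uniformly from $\{1,\dots,g\}$. Given $R$, the profile $\bu$ has independent ballots of three types.

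Type (1): voters $1,\dots,g$ cast $(k-1)$-ballots.

Type (2): voters $g+1,\dots,g+R$ cast $k$-ballots.

Type (3): all other voters cast $1$-ballots.

\noindent Choose $c\in M$ uniformly and independently of everything else. The profile $\bu'$ is obtained by adding $e_c$ to each ballot of Type (1). The contribution of the referendum $(w,q)$ to the resulting gain of $c$ is
$$
\Gamma(w,q)=\E\big[w(c)\big(\I\{Y_w(\bu')\ge q\}-\I\{Y_w(\bu)\ge q\}\big)\big].
$$
The voters of Types (2) and (3) make the vote count uncertain, so that those of Type (1) are rarely decisive.

\begin{lemma}
\label{lemG}
For every $(w,q)$ with $\one\cdot w\le0$, we have $\Gamma(w,q)=O(Dm^{-3/5})$.
\end{lemma}

\begin{proof}
Let $\theta_t$ be the probability that a $t$-ballot votes yes on $w$, and let $\beta_t=\min\{\theta_t,1-\theta_t\}$. Write $\bar w=\one\cdot w/m$, so that $|\bar w|\le D/m$.

\textit{Case 1, $\beta_1\le k^2/m$:} Let $X=w\cdot(\zeta+e_c)$, where $\zeta+e_c$ is a $1$-ballot. We have
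$$
\E[(w\cdot\zeta)^2]=\frac{\bar w^2}4+\frac{\|w\|^2}{12m^2}\le\frac{D^2}{m^2}.
$$
Hence $|\E X|\le2D/m$ and $\E[X^2]\le4D^2/m$. By the Cauchy--Schwarz inequality,
$$
\E|X|=|\E X|+2\min\{\E X^+,\E X^-\}\le2D/m+4D\sqrt{\beta_1/m}.
$$
So $\Gamma\le\E|w(c)|\le\E|X|+D/m=O(Dk/m)$, as required.

\textit{Case 2, $\beta_1>k^2/m$:} Put $\beta=\max\{\beta_1,\beta_k\}$. Let $Z$ be the number of yes votes of Types (2) and (3), and let $Q=\max_x\Pr[Z=x]$. Pass from $\bu$ to $\bu'$ one voter at a time. The step of voter $i$ contributes the nonnegative amount
$$
w(c)\big(\I\{w\cdot u_i'>0\}-\I\{w\cdot u_i>0\}\big)
$$
if exactly $q-1$ other voters vote yes, and it contributes nothing otherwise. Let $\Lambda$ be the mean of the displayed amount. Since $Z$ is independent of $(c,u_1,\dots,u_g)$,
\begin{equation}
\label{eqPiv}
\Gamma\le g\,Q\,\Lambda .
\end{equation}

Since $c$ is independent of $u_i$,
$$
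\Lambda=\operatorname{Cov}\big(w(c),\I\{w\cdot u_i'>0\}\big)+\bar w\,(\theta_k-\theta_{k-1}).
$$
Now $u_i'$ is a $k$-ballot, and $c$ is one of its $k$ exchangeable draws. So in the covariance we may replace $w(c)$ by the mean of $w$ over these draws. That mean has variance at most $D^2/(mk)$, and the indicator has variance at most $\beta$. Using $\beta>k^2/m$, we get
\begin{equation}
\label{eqLam}
\Lambda\le D\sqrt{\beta/(mk)}+D/m\le2D\sqrt{\beta/(mk)} .
\end{equation}
It remains to show that $Q=O(1/\sqrt{m\beta})$. Then (\ref{eqPiv}) and (\ref{eqLam}) give $\Gamma=O(Dk^{-3/2})$, which proves the lemma.

\textit{Case 2.1, $\beta_1\ge\beta/2$:} The last $m-2g\ge m/2$ voters always have Type (3). Their yes votes form a binomial variable of variance $\Omega(m\beta)$, independent of the rest of $Z$. A binomial variable of variance $\sigma^2$ takes each value with probability $O(1/\sigma)$. This gives the bound on $Q$.

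\textit{Case 2.2, $\beta_1<\beta/2$:} Here $|\theta_k-\theta_1|\ge\beta_k-\beta_1\ge\beta/2$. For $0\le r\le g$, let $Z_r$ be the count $Z$ when there are $r$ voters of Type (2). For $r\ge1$, let $Z_r'$ be this count without voter $g+r$. Changing the type of that one voter shows that, for every integer $x$,
$$
\Pr[Z_r>x]-\Pr[Z_{r-1}>x]=(\theta_k-\theta_1)\Pr[Z_r'=x].
$$
Summing over $r$ gives $\sum_{r=1}^g\Pr[Z_r'=x]\le2/\beta$. Since $Z_r-Z_r'\in\{0,1\}$ and $R$ is uniform, $Q\le4/(g\beta)=O(k/(m\beta))$. This is $O(1/\sqrt{m\beta})$ because $k<\sqrt{m\beta}$. \qed
\end{proof}

\begin{theorem}
\label{tight}
For $n\ge m$, every referendum scheme $J:V_0^n\to\Delta_0$ has
$$
\ratio(J)=O(m^{-3/5}\log m).
$$
\end{theorem}

\begin{proof}
Take $J$ in the form (\ref{eqNF}). Since $c$ is independent of $\bu$, we have $\E[J_c(\bu)]\le1/m$. We bound the contribution of each part of (\ref{eqNF}) to $\E[J_c(\bu')-J_c(\bu)]$.

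The balanced referendums contribute $O(m^{-3/5}\log m)$, by Lemma~\ref{lemG} and (\ref{eqB2}). For the lopsided ones we use
$$
\Gamma(w,q)\le\E[w(c)^+]+\E\big[w(c)^-\,\I\{Y_w(\bu)\ge q\}\big]
=\frac am+\frac bm\Pr[Y_w(\bu)\ge q].
$$
As $b\le2D$ for these, (\ref{eqB1}) and (\ref{eqB2}) show that they contribute $O(m^{-1}\log m)$.

For the one-voter terms, fix $i\le g$ and compare the profile in which everybody casts $u_i$ with the one in which everybody casts $u_i'=u_i+e_c$. Each referendum changes coordinate $c$ by a nonnegative amount, so
$$
G_c(u_i')-G_c(u_i)\le J_c(u_i',\dots,u_i')-J_c(u_i,\dots,u_i)\le J_c(u_i',\dots,u_i').
$$
The $k$ draws of $u_i'$ are exchangeable. So the mean of the last term is at most
$$
\frac1k\,\E\big[u_i'\cdot J(u_i',\dots,u_i')\big]\le\frac1k\,\E\big[\max_ju_i'(j)\big].
$$
Counting pairs of equal draws gives $\E[\max_ju_i'(j)]\le1+\frac1m+\binom k2\frac1m\le3$. The one-voter terms therefore contribute at most $3g/(mk)\le3/k^2$. Altogether,
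$$
\E[J_c(\bu')]=O(m^{-3/5}\log m).
$$

Finally we compare welfare. The profile $\bu$ contains at most $3m$ independent uniform draws. By the usual balls-into-bins bound, the largest number $B$ of them on one candidate has mean $O(\log m)$. Normalizing a ballot of $\bu'$ can only lower its entries, and the vectors $\zeta$ add at most $1$ to each candidate. So the welfare of $J$ on $\bu'$ is at most $1+B+gJ_c(\bu')$. The welfare of $c$ is at least $\sum_{i\le g}1/\max_ju_i'(j)$, whose mean is at least $g/3$ by Jensen's inequality. Hence
$$
\ratio(J)\cdot g/3\le O(\log m)+g\,\E[J_c(\bu')].
$$
Since $g=\Theta(m^{3/5})$, the theorem follows. \qed
\end{proof}

\subsection{Arbitrary Truthful Schemes}

Without any assumption on the form of the scheme we obtain a weaker polynomial bound. The proof changes one ballot at a time, as in the argument of \cite{FFZ} for matchings.

\begin{theorem}
\label{all}
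For $n\ge m$, every truthful scheme $J:V_0^n\to\Delta_0$ has $\ratio(J)=O(m^{-1/3})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{red} we may assume that $n=\lfloor m/2\rfloor$ and that $J$ is symmetric under renamings of the voters and of the candidates. Let $r=\lfloor n^{1/3}\rfloor\ge2$. Take distinct candidates $d_1,\dots,d_r$ outside $\{1,\dots,n\}$, and disjoint groups $N_1,\dots,N_r$ of $r$ voters each. Voter $i\in N_t$ casts $e_i+e_{d_t}/r$, and every other voter $i$ casts $e_i$. By symmetry, $d_1$ is elected with probability at most $1/r$.

Let the members of $N_1$ switch to the ballot $e_{d_1}$ one at a time. Let $\bu$ and $\bu'$ be the profiles just before and after the switch of voter $i$. Truthfulness for the preference $e_i+e_{d_1}/r$ gives
$$
J_{d_1}(\bu')\le J_{d_1}(\bu)+rJ_i(\bu).
$$
Truthfulness for the preference $e_i$ gives $J_i(\bu)\le J_i(e_i,u_{-i})$. In the profile $(e_i,u_{-i})$, candidate $i$ is symmetric to the favorite of each of the $n-r^2\ge n/2$ voters outside the groups. Hence $J_i(\bu)\le2/n$.

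After all $r$ switches, $d_1$ is elected with probability at most $1/r+2r^2/n\le3/r$. Its welfare is $r$, and every other candidate has welfare at most $1$. So the ratio on this profile is at most $4/r$. \qed
\end{proof}

\section{Discussion of the Void Assumption}
\label{dis}

The profile of Proposition~\ref{old} shows where the gain comes from. There $v(c)=\Theta(m^{-1/2})$ and all other entries of $v$ are $O(1/m)$. By Lemma~\ref{lemV}, $\Jmed$ elects the compromise candidate $c$ with probability $\Omega(m^{-1/2}/\log m)$, compared with $O(m^{-2/3})$ for mixtures of unilateral and duple schemes. A voter who likes many candidates has a position of small variance, and so he is near the median more often.

The void probability cannot simply be handed back to the candidates. With one voter, (\ref{eqG}) gives $J^{(1)}(u)=\hat u/\sqrt m$. Suppose that $m=2$ and that a void election is replaced by a coin flip. Candidate $1$ then wins with probability $\frac12+(\hat u(1)-\hat u(2))/(2\sqrt2)$, and a voter with preference $(1,\frac12)$ gains by reporting $(1,0)$.

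It also matters that no voter prefers a void election to a candidate. If ballots could have negative entries, the same formula $\hat u/\sqrt m$ would give negative probabilities. The proposals in (\ref{eqG}) have entries of both signs, and it is the nonnegativity of the ballots that makes their sum a lottery.

\section{Conclusion}

When a scheme may choose an outcome worth zero to everybody, the truthful guarantee of $\Omega(m^{-2/3})$ improves to $\Omega(m^{-3/5}\log^{-4/5}m)$. For $n\ge m$, truthful ordinal schemes cannot share this improvement, and the new ratio is optimal among referendum schemes up to logarithmic factors. Among all truthful schemes with a void outcome, the optimal exponent lies between $1/3$ and $3/5$, and we leave its exact value open.

\end{document}
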